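# False Convergence of Belief Propagation for Vertex-disjoint Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Guo, Gutin, Zhang and Zhang showed that min-sum belief propagation (BP) solves the vertex-disjoint shortest $k$-path problem ($k$-VDSP) in $O(n^2w_{\max})$ iterations when the weights are nonnegative integers and the optimum is unique. We ask whether their algorithm can be stopped earlier, once its estimate is feasible and no longer changes. For every fixed $k\ge2$ and $\varepsilon>0$, we construct acyclic instances with a unique optimum on which the estimate is the same system of $k$ disjoint paths for $\Omega(n^2w_{\max})$ consecutive iterations, although it weighs at least $2k-\varepsilon$ times the optimum. Here an arc with tied belief is left out of the estimate; a variant without ties lasts $\Omega(nw_{\max})$ iterations. The factor $2k$ is exact: when all messages are finite, a path system that persists for $n$ iterations weighs at most $2k$ times the optimum. If the beliefs at all vertices must also support the solution, the longest false convergence is $\Theta(nw_{\max})$ iterations for every fixed $k\ge1$.

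**Key words:** Belief propagation, Vertex-disjoint shortest path, Stopping rule, Lower bound

## I. Introduction

Belief propagation (BP) [12] is a message-passing heuristic for inference and optimization. Its min-sum version is known to find a unique optimum for bipartite matching [2], shortest paths [13] and minimum cost flow [8]. Dai et al. [6] studied the vertex-disjoint shortest $k$-path problem ($k$-VDSP). They placed the disjointness constraint inside the factor of each vertex and obtained a bound of $O(n^2w_{\max})$ iterations, where $w_{\max}$ is the largest weight.

Such bounds are pseudo-polynomial, so one would like to stop as soon as the estimate has settled. For several problems this is safe. For packing and covering programs, Even and Halabi [7], extending work on matchings [14], proved that a value chosen in two consecutive iterations is optimal for the linear programming relaxation. For minimum spanning trees, Bayati, Braunstein and Zecchina [1] proved that decisions are optimal if they persist for $2d+1$ iterations, where $d$ is the depth bound of their model.

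The lower bounds we know of concern slow convergence. Brunsch et al. [4] gave tail bounds for matchings and flows with random weights. The closest work is that of Holldack [10], who showed that the bound of [2] is tight up to a factor of four. He also showed that completions of the partial matchings found by BP can stay suboptimal for a long time, with a relative error that tends to zero with $n$.

In this paper we show that BP for $k$-VDSP can appear to have converged, for a constant fraction of its worst-case running time, to a feasible solution that is far from optimal. This is a property of the algorithm, since $k$-VDSP is solvable in polynomial time [15]. (The hardness result [11] quoted in [6] concerns paths of bounded length.)

### A. Our Contributions

We consider the synchronous algorithm of [6] with zero initial messages, on instances with nonnegative integral weights and finite messages.

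First, for fixed $k\ge2$, the estimate can rest on a feasible solution of nearly $2k$ times the optimal weight for $\Omega(n^2w_{\max})$ iterations if tied arcs are left out, and for $\Omega(nw_{\max})$ iterations under any tie-breaking. Under any tie-breaking, the estimate can be this heavy in every iteration from $n$ to $\Omega(n^2w_{\max})$. So the bound of [6] cannot be improved in order, even if any fixed approximation ratio below $2k$ would be accepted.

Next, a path system that persists for $n$ iterations is within a factor $2k$ of the optimum. This determines the exact approximation ratio of early stopping.

Finally, we consider the stricter test that the belief at every vertex singles out the same solution. For fixed $k\ge1$, the longest time for which a suboptimal solution can pass this test is $\Theta(nw_{\max})$.

## II. Preliminaries

### A. Problem Statement

Let $G$ be a simple digraph on $n$ vertices with nonnegative integral weights $w_e$. It has a source $s$ without in-arcs and a sink $t$ without out-arcs. All other vertices are *inner*. We write $I_v$ and $O_v$ for the sets of arcs entering and leaving $v$.

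A vector $x\in\{0,1\}^{E(G)}$ is *feasible* if it uses $k$ arcs at $s$, $k$ arcs at $t$, and at each inner vertex either no arc or one in-arc and one out-arc. It then consists of $k$ internally vertex-disjoint $s$-$t$ paths and possibly some cycles. If there are no cycles, we call it a *path system*. The problem $k$-VDSP asks for a feasible $x^*$ of minimum weight $\mathrm{OPT}$.

We assume throughout that a feasible solution exists, that every inner vertex has an in-arc and an out-arc, and that $s$ and $t$ have degree greater than $k$. The last two conditions say that all messages are finite.

### B. Residual network

Given a feasible $x$, split each inner vertex $v$ into $v^-$ and $v^+$, and put $s^+=s$ and $t^-=t$. The *residual network* $N_x$ has the following arcs.

- An arc $e=uv$ gives an arc $u^+v^-$ of weight $w_e$ if $x_e=0$, and an arc $v^-u^+$ of weight $-w_e$ if $x_e=1$.
- An inner vertex $v$ gives a *link* of weight $0$. It is $v^-v^+$ if $x$ avoids $v$, and $v^+v^-$ otherwise.

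By standard flow theory, $x$ is optimal if and only if $N_x$ has no negative cycle. Hence every walk in $N_{x^*}$ has weight at least $-\mathrm{OPT}$. If $x^*$ is unique, every cycle of $N_{x^*}$ has weight at least $1$.

## III. Min-Sum BP Algorithm for k-VDSP

### A. Algorithm

Each message $m$ in [6, Algorithm 1] is a function on $\{0,1\}$, and only $m(1)-m(0)$ matters. For an arc $e$, let $\alpha_e^q$ and $\beta_e^q$ be this difference for the messages sent to $e$ by its tail and its head in iteration $q$. Let $F_e^q$ and $H_e^q$ be the differences for the messages sent by $e$ to its head and its tail. Then $\alpha^0=\beta^0=0$ and

$$F_e^q=w_e+\alpha_e^{q-1},\qquad H_e^q=w_e+\beta_e^{q-1}.\tag{1}$$

Minimizing over the feasible choices at an inner vertex $v$ gives, with $\min\emptyset=+\infty$,

$$\alpha_e^q=\max\Big\{\min_{f\in I_v}F_f^q,\ -\min_{f\in O_v\setminus e}H_f^q\Big\}\qquad(e\in O_v),\tag{2}$$

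$$\beta_e^q=\max\Big\{\min_{f\in O_v}H_f^q,\ -\min_{f\in I_v\setminus e}F_f^q\Big\}\qquad(e\in I_v).\tag{3}$$

Write $\min^{(k)}$ for the $k$-th smallest element of a multiset. At the terminals,

$$\alpha_e^q=-{\min}^{(k)}\{H_f^q:f\in O_s\setminus e\},\qquad \beta_e^q=-{\min}^{(k)}\{F_f^q:f\in I_t\setminus e\}.\tag{4}$$

The *belief* of $e$ is $b_e^q=F_e^q+\beta_e^{q-1}$. The estimate has $\hat x_e^q=1$ if $b_e^q<0$ and $\hat x_e^q=0$ if $b_e^q>0$. The algorithm of [6] allows either value when $b_e^q=0$. We take $0$ unless stated otherwise.

### B. Stopping rule

The *stopping rule with patience $T$* halts as soon as one path system has been the estimate in $T$ consecutive iterations, and returns that path system.

### C. Results

**Theorem 3.1:** There is an absolute constant $c>0$ such that, for all $k\ge2$ and $0<\varepsilon<1/2$, there are two families of acyclic instances with the following properties. In each family $n$ can be arbitrarily large, and so can $w_{\max}$ for each such $n$. Every instance has a unique optimum, a path system $x^\circ$ with $w(x^\circ)\ge(1-\varepsilon)2k\cdot\mathrm{OPT}$, and an interval $J$ of iterations on which $\hat x^q=x^\circ$. Moreover:

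(a) In the first family, $|J|\ge c\varepsilon n^2w_{\max}/k^2$.

(b) In the second family, $|J|\ge c\varepsilon nw_{\max}/k$, and no belief is zero during $J$.

(c) In both families, in every iteration from $n$ to the end of $J$, the arcs with negative belief weigh at least $(1-\varepsilon)2k\cdot\mathrm{OPT}$ in total.

**Theorem 3.2:** Let $k\ge1$, and let $x$ be a path system whose arcs all have nonpositive beliefs in $n$ consecutive iterations. Then each path of $x$ weighs at most $2\,\mathrm{OPT}$. In particular, $w(x)\le2k\cdot\mathrm{OPT}$.

Suppose that $n\le T\le|J|$ on an instance of Theorem 3.1. The rule then halts between iteration $n$ and the end of $J$, so part (c) applies to its output. Together with Theorem 3.2, this gives the following.

**Corollary 3.3:** Fix $k\ge2$, and let the patience $T=T(n,w_{\max})\ge n$ be $o(n^2w_{\max})$ as $n,w_{\max}\to\infty$. Over instances with a unique optimum, the supremum of the approximation ratio of the stopping rule is exactly $2k$. If $T=o(nw_{\max})$, this holds under any tie-breaking.

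## IV. Proof of the Lower and Upper Bounds

### A. Two general lemmas

The first lemma is the alternating path argument of [2], [6], [8], carried out in the split network. Let $\pi^q(a)$ be the least weight of a walk in $N_{x^*}$ that ends at $a$ and has exactly $q$ arcs other than links. Define $\bar\pi^q(a)$ in the same way for walks that start at $a$.

**Lemma 4.1:** Let $x^*$ be optimal and $e=uv$. If $x_e^*=0$, then $\alpha_e^q\ge\pi^q(u^+)$ and $\beta_e^q\ge\bar\pi^q(v^-)$. If $x_e^*=1$, then $-\beta_e^q\ge\pi^q(v^-)$ and $-\alpha_e^q\ge\bar\pi^q(u^+)$.

*Proof:* By reversing $G$, it suffices to prove the statements about $\pi$. They hold for $q=0$. Assume them for $q-1$ and omit the superscript $q$. By (1), an unused arc $f\in I_v$ has $F_f\ge\pi(v^-)$, and a used arc $f\in O_u$ has $-H_f\ge\pi(u^+)$.

Let $e$ be unused. If $x^*$ avoids $u$, then $\alpha_e\ge\min_{I_u}F\ge\pi(u^-)\ge\pi(u^+)$. Otherwise (2) or (4) gives $\alpha_e\ge-H_f\ge\pi(u^+)$ for some used $f\in O_u$.

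Let $e$ be used. If $v$ is inner, then $-\min_{O_v}H\ge\pi(v^+)\ge\pi(v^-)$ and $\min_{I_v\setminus e}F\ge\pi(v^-)$, so (3) gives the claim. If $v=t$, only $k-1$ arcs of $I_t\setminus e$ are used, so $-\beta_e\ge F_f\ge\pi(t)$ for some unused $f$. ∎

**Remark.** If $x^*$ is unique, then $(1-2x_e^*)b_e^q$ is at least the weight of a walk with $2q-1$ non-link arcs. Decomposing the walk into a path and cycles shows that this is positive for $q>n(\mathrm{OPT}+1)$. This confirms the $O(n^2w_{\max})$ bound of [6]. The splitting is needed here: the unsplit residual network used in [6] can have negative cycles, as it does in the construction below.

A *route* is a directed path whose internal vertices have in-degree and out-degree $1$.

**Lemma 4.2:** Suppose that the arcs of $G$ are partitioned into routes with at least $R$ arcs each. If one weight in each route is changed by at most $\eta$, then each message of iteration $q$ changes by at most $\eta(q/R+2)$.

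*Proof:* In (2)–(4), the output changes by at most the largest change of a message arriving on another arc. Unrolling this with (1) bounds the change by the sum of the weight changes along a non-backtracking walk with $q$ arcs. Such a walk enters routes at most $q/R+2$ times. ∎

Let $P$ be a route with $\ell_P$ arcs, first arc $e$ and last arc $f$. We call $\rho_P^q=-\alpha_e^q$ its *offer*, $H_P^q=H_e^q$ its *return*, and $A_P^q=-F_f^q$ its *arrival*. We also write $\beta_P^q=\beta_f^q$. For $q\ge\ell_P$,

$$A_P^q=\rho_P^{q-\ell_P}-w(P),\qquad H_P^q=w(P)+\beta_P^{q-\ell_P}.\tag{5}$$

For $q\le\ell_P$, the numbers $H_P^q$ and $-A_P^q$ are the weights of the first and the last $q$ arcs. For $q\ge j$, the $j$-th arc of $P$ has belief

$$b^q=H_P^{q+j-1}-\rho_P^{q-j}.\tag{6}$$

### B. The construction

Choose an integer $R\ge2$. Put $r=R$ for the first family and $r=1$ for the second. Let $g=R/r$ and $\delta=\lfloor1/r\rfloor$. Choose an integer $W\ge1500kg/\varepsilon$, and put

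$$D=\lfloor\varepsilon W\rfloor,\qquad\lambda=2RW,\qquad L=2\lambda-2RD>\lambda.$$

The left half of $G$ consists of the following internally disjoint *left routes* between the vertices $s,y,z,v_1,\dots,v_{k-1},u_1,\dots,u_k$. Each has a *light* weight on its first arc.

| Route | Number of arcs | Light weight |
|---|---|---|
| $sy$, $sz$, $sv_i$, $yv_i$ | $R$ | $g$ |
| $yz$ | $2R$ | $2g$ |
| *main* route from $s$ to $u_i$ | $R$ | $g$ |
| first *side* route from $s$ to $u_i$ | $2R$ | $4g$ |
| second side route from $s$ to $u_i$ | $3R$ | $5g$ |
| third side route from $s$ to $u_i$ | $3R-1$ | $5g-\delta$ |

We add a *heavy* weight $W$ to each of the last $R$ arcs of $sz$ and of $yz$. The right half is a reversed copy of the left half that shares the vertices $z$ and $v_i$. In it, $s,y,u_i$ become $t,\bar y,\bar u_i$. Finally, a *middle* route with $3R$ arcs leads from $u_i$ to $\bar u_i$. Its central $R$ arcs have heavy weight $4W-2D$ each, for a total of $L$. All other weights are zero.

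The digraph is acyclic, with $19kR\le n\le27kR$ and $W\le w_{\max}\le4W$. Every $s$-$t$ path meets exactly one of $v_1,\dots,v_{k-1},z,u_1,\dots,u_k$. The lightest paths through $v_i$, $z$ and $u_i$ are unique, and weigh $2g$, $\lambda+2g$ and $L+2g$. Hence the optimum is unique, and $\mathrm{OPT}=\lambda+2kg$. Let $x^\circ$ consist of the main routes, the middle routes and the copies of the main routes.

The idea is that each terminal raises its offers to about $\lambda$, so that together they pay for paths of weight nearly $2\lambda$. The side routes then make the offers fall slowly, as in a price war of the auction algorithm [3]. Because of the disjointness constraint, $z$ and $v_i$ reflect the offers back to the terminal they came from. A reflected offer is old and therefore high, so the optimal paths look too expensive.

We now write out the updates. The offer on a route at $s$ is the $k$-th smallest of the other returns at $s$. With $P,P'$ ranging over the routes leaving $y$,

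$$\rho_P^q=\min\Big\{A_{sy}^q,\ \min_{P'\ne P}H_{P'}^q\Big\},\qquad\beta_{sy}^q=\min_PH_P^q.\tag{7}$$

With $P,P'$ ranging over the routes entering $a\in\{z,v_i,u_i\}$,

$$\beta_P^q=\max\Big\{\theta_a^q,\ \max_{P'\ne P}A_{P'}^q\Big\},\qquad\text{where }\theta_a^q=\min_{f\in O_a}H_f^q.\tag{8}$$

The symmetry between the two halves gives

$$\theta_a^q=-\max_PA_P^q\quad(a=z,v_i),\qquad\theta_{u_i}^q=L-\max_PA_P^{q-3R}\quad(q>3R).\tag{9}$$

By (5) and (8), distinct left routes $P,P'$ with the same last vertex satisfy

$$H_P^q\ge\rho_{P'}^{q-\ell_P-\ell_{P'}}+w(P)-w(P')\qquad(q\ge\ell_P+\ell_{P'}).\tag{10}$$

Offers and returns below are those of left routes. *Round $j$* consists of the iterations $(j-1)R<q\le jR$.

**Lemma 4.3:** In rounds 12 to 15, every offer is at least $\lambda-85g$.

*Proof:* Delete the light weights, and call a number *high* if it is at least $\lambda$. By Lemma 4.2 with $\eta=5g$, it suffices to show that all offers are now high from round 12 on. Put $\rho^q=0$ for $q\le0$.

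Left routes with the same last vertex now have equal weight. So induction with (5), (7) and (8) shows that all offers and returns are nonnegative. Hence $\theta_{v_i}\le0$, and

$$H_{sv_i}^q=\rho_{yv_i}^{q-2R},\qquad H_{yv_i}^q=\rho_{sv_i}^{q-2R}.\tag{11}$$

Call the $k$ routes $sy,sv_1,\dots,sv_{k-1}$ *free*. By (7) and (11), each free return is at most the offer on some free route $3R$ iterations earlier.

*Zero values.* The $k$ second side routes return $0$ through round 4. By induction, the free returns and all offers at $s$ are also $0$ through round 4. The free returns are therefore $0$ through round 7, and so are the offers on all non-free routes at $s$. By (7) and (11), $\rho_{yz}=0$ through round 6.

*First high values.* It follows that both arrivals at $z$ equal $-\lambda/2$ in rounds 2 to 8. By (8) and (9), $H_{sz}$ is high in rounds 3 to 9, and $H_{yz}$ in rounds 4 to 10. The arrivals at $u_i$ are $0$ through round 8, so $\theta_{u_i}^q=L$ for $2R\le q\le11R$. Thus all main and side returns are high in rounds 6 to 12. In rounds 6 to 9, only the $k$ free returns at $s$ can fail to be high. So the offers on free routes are high in these rounds.

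*Induction.* We claim that all offers at $s$ are high in every round $j\ge9$. Assume this for rounds $9,\dots,j-1$. The following then hold up to round $j$.

- By (11) and (7), $H_{yv_i}$ and $\rho_{yz}$ are high from round 8 on.
- By (10), $H_{sz}$ is high from round 3 on, except possibly in round 10. Likewise $H_{yz}$ is high from round 4 on, except possibly in round 11.
- By (7), $H_{sy}$ is high from round 9 on, except possibly in round 12. Also $\rho_{yv_i}$ is high from round 8 on, except possibly in round 11.
- By (11), $H_{sv_i}$ is high from round 10 on, except possibly in round 13.
- The arrivals on the main and first side routes are high from round 11 on. By (8), all main and side returns are high from round 6 on.

The returns at $s$ that may fail to be high are thus the $k-1$ returns $H_{sv_i}$ in rounds 9 and 13, $H_{sz}$ in round 10, and $H_{sy}$ in round 12. As $k\ge2$, there are at most $k-1$ of them in round $j$, which proves the claim. The list also shows that the offers at $y$ are high from round 12 on. ∎

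We return to the full weights. For an integer $K$, define the staircase

$$S_K^q=\lfloor(K-q)/r\rfloor,\qquad\text{so that}\quad S_K^{q-R}=S_K^q+g.$$

Call $K$ a *floor from $q_0$* if every offer satisfies $\rho^q\ge S_K^q$ for all $q>q_0$. By symmetry, the $k$ main routes have a common return $h^q$. The offer on every other route at $s$ is therefore at most $h^q$.

**Lemma 4.4:** Let $q_0\ge11R$, and suppose that all offers satisfy $\rho^q\ge S_K^q$ for $q_0<q\le q_0+4R$. Then $K$ is a floor from $q_0$. Moreover, for $q>q_0+4R$ we have $h^q\ge S_K^q$, and every non-main left route $P$ satisfies

$$H_P^q\ge S_K^{q-2\ell_P}\ge S_K^q+2g.\tag{12}$$

*Proof:* Write $S=S_K$, and assume the bound on the offers in the $4R$ iterations before $q$. By (10), the returns on $sv_i$, $yv_i$ and $sz$ are at least $S^q+2g$, and $H_{yz}^q\ge S^q+4g$. The same estimates in iteration $q-R$, together with (7), give $H_{sy}^q\ge S^q+4g$.

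For a side route $P$, take $P'$ in (10) to be the main route. This gives $H_P^q\ge S^{q-\ell_P}+w(P)\ge S^{q-2\ell_P}$, since $w(P)\ge4g$ and $\ell_P\le3R$. For a main route, take $P'$ to be the first side route. This gives $h^q\ge S^{q-3R}-3g=S^q$. Finally, $A_{sy}^q\ge S^{q-R}-g=S^q$. So all offers in iteration $q$ are at least $S^q$, and the lemma follows by induction. ∎

By Lemmas 4.3 and 4.4, $K_0=r\lambda-85R$ is a floor from $11R$. Put

$$Q=R(rD-85),\qquad J=[\,700kR^2,\ Q-R\,].$$

Then $S_{K_0}^Q=L/2$. Since $R^2=rRg$, the choice of $W$ gives

$$|J|\ge rR(D-86-700kg)\ge\varepsilon rRW/2.\tag{13}$$

The next lemma shows that the main return settles exactly on a staircase.

**Lemma 4.5:** There are $K$ and $q_1\in[12R,(24k+1266)R^2]$ such that $K$ is a floor from $q_1$ and $h^q=S_K^q$ for $q_1+4R<q\le Q$.

*Proof:* Let $\rho_1,\rho_2,\rho_3$ be the offers on the side routes to $u_1$. By (5) and (8),

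$$h^q=\max\big\{g+\theta_{u_1}^{q-R},\ \rho_1^{q-3R}-3g,\ \rho_2^{q-4R}-4g,\ \rho_3^{q-4R+1}-4g+\delta\big\}.\tag{14}$$

*Step 1: upper bounds persist.* In each iteration $p>12R$, the arrival on a main route is at least $S_{K_0}^p$. So for $16R<q\le Q$, (9) bounds the first term of (14) by $L-S_{K_0}^q\le S_{K_0}^q$. We also have $\rho_i\le h$ and $S_K^{q+1}+\delta\le S_K^q$. Hence, for $K\ge K_0$, if $h\le S_K$ holds in $4R$ consecutive iterations after $16R$, it continues to hold up to $Q$.

Lemma 4.1 gives $\rho_i\le\mathrm{OPT}$, so $h^q\le\mathrm{OPT}$ for $16R<q\le20R$. Therefore $h^q\le S_{K_1}^q$ for $16R<q\le Q$, where

$$K_1=r\cdot\mathrm{OPT}+20R=K_0+(2k+105)R.$$

*Step 2: one value of $h$ yields a floor.* Let $K$ be a floor from $q_0\ge12R$, and let $p>q_0+4R$. Put $M=\min\{h^p,S_K^p+2g\}$ and $K'=rM+p$. We claim that $K'$ is a floor from $p+8R^2$.

Since $K'\le K+2R$, we have $S_{K'}\le S_K+2g$. So by (12), if $q\ge p$ and $h^q\ge S_{K'}^q$, then all offers at $s$ in iteration $q$ are at least $S_{K'}^q$. Consider

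$$q=p+3Rm_1+4Rm_2+(4R-1)m_3,\qquad m_1,m_2\ge0,\quad0\le m_3<R.$$

For both $r=1$ and $r=R$, we have $S_{K'}^q=M-3gm_1-4gm_2-(4g-\delta)m_3$. Induction on $m_1+m_2+m_3$, using (14), gives $h^q\ge S_{K'}^q$.

Every $q\ge p+4R^2+6R$ has this form: take $m_3\equiv p-q\pmod R$, and note that every integer from $6$ on can be written as $3m_1+4m_2$. By (7) and (12), the offers at $y$ satisfy the bound $R$ iterations later. This proves the claim.

*Step 3: the two bounds meet.* Start with $K=K_0$ and $q_0=12R$. Consider the window $q_0+4R<q\le q_0+8R$, and let $K^*$ be the maximum of $rh^q+q$ on it. The window contains some $q\equiv K\pmod r$, so Lemma 4.4 gives $K\le K^*$. If the window ends by $Q$, Step 1 gives $K^*\le K_1$. There are two cases.

- Some $p$ in the window has $h^p\ge S_K^p+2g$. Step 2 gives a floor $K'>K+R$ from $q_0+12R^2$. We repeat with these values.
- Otherwise, apply Step 2 at an iteration attaining $K^*$. Then $K^*$ is a floor from $q_1=q_0+12R^2$. Also $h\le S_{K^*}$ on the window, and hence up to $Q$. By Lemma 4.4, $K^*$ and $q_1$ are as required.

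During the first $2k+105$ repetitions, $q_0$ stays at most $(24k+1266)R^2$, so all windows end before $700kR^2\le Q$. The first case cannot occur $2k+105$ times, since $K$ would then exceed $K_1$. ∎

### C. Proofs of the theorems

**Proof of Theorem 3.1:** Let $15R<q\le Q-R$. In the $3R$ iterations before $q$, the arrival on each main route is at least $S_{K_0}^q>L/2$. So the first arc of each middle route has $\alpha<-L/2$ in these iterations. By symmetry, its last arc has $\beta<-L/2$. The belief of any arc of a middle route is $L$ plus one such $\alpha$ and one such $\beta$, and is therefore negative. The middle routes weigh $kL$ in total, and

$$\frac{kL}{\mathrm{OPT}}\ge2k\cdot\frac{1-D/(2W)}{1+k/W}\ge(1-\varepsilon)2k.$$

As $n>15R$, this proves (c) and the bound on $w(x^\circ)$.

Now take $K$ and $q_1$ from Lemma 4.5, and write $S=S_K$. After iteration $q_1+5R$ and up to $Q$, every non-main offer equals $S$. Indeed, it is at least $S$, and it is at most $h=S$ at $s$ and at most $A_{sy}=S$ at $y$. A main offer is at least $S+2g$ by (12), because only $k-1$ of the other routes at $s$ are main.

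Let $q\in J$, so that $q>q_1+8R$. By (6), the $j$-th arc of a main route has

$$b^q\le S^{q+j-1}-S^{q-j}-2g<0.$$

By (6) and (12), the $j$-th arc of any other left route $P$ has

$$b^q\ge S^{q+j-1-2\ell_P}-S^{q-j}\ge S^{q-j-1}-S^{q-j}\ge\delta.$$

The right half is symmetric. Thus $\hat x^q=x^\circ$ on $J$, and no belief is zero when $r=1$. Parts (a) and (b) follow from (13), since $R\ge n/(27k)$ and $W\ge w_{\max}/4$. ∎

**Proof of Theorem 3.2:** Let $f,e$ be consecutive arcs of a path of $x$, meeting at $v$. If $b_f^{q+1}\le0$, then (3) gives $\min_{I_v\setminus f}F^q\ge-\beta_f^q\ge F_f^{q+1}$. By (1) and (2),

$$F_e^{q+1}\ge w_e+\min\{F_f^q,F_f^{q+1}\}.\tag{15}$$

Let $P=e_1\cdots e_m$ be a path of $x$. If $P$ lies in $x^*$, then $w(P)\le\mathrm{OPT}$. Otherwise, let $e_i$ and $e_j$ be its first and last arcs outside $x^*$, and let $q'$ be the last of the $n$ iterations. Apply (15) $j-i\le n-2$ times, starting from $F_{e_j}^{q'}$. For some $p$, we obtain

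$$0\ge b_{e_j}^{q'}\ge\alpha_{e_i}^p+w(e_i\cdots e_j)+\beta_{e_j}^{q'-1}.$$

By Lemma 4.1, $\alpha_{e_i}^p$ is at least the weight of a walk in $N_{x^*}$ that ends at the tail of $e_i$. This walk can be continued to $s$ along the reversed arcs $e_{i-1},\dots,e_1$ and their links. The extended walk weighs at least $-\mathrm{OPT}$, so

$$\alpha_{e_i}^p\ge w(e_1\cdots e_{i-1})-\mathrm{OPT}.$$

In the same way, $\beta_{e_j}^{q'-1}\ge w(e_{j+1}\cdots e_m)-\mathrm{OPT}$. Hence $w(P)\le2\,\mathrm{OPT}$. ∎

## V. Extensions

Decisions can also be read at the vertices, as in [2]. The *vertex belief* at $v$ assigns to each feasible choice of arcs at $v$ the sum of their messages $F^q$ or $H^q$ to $v$. A feasible $x$ is *confirmed* in iteration $q$ if its choice is the unique minimizer at every vertex.

### A. A lower bound for confirmed solutions

Even a confirmed solution can be the unique worst one. Behaviour of this kind is known for the greedy algorithm [5], [9].

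**Theorem 5.1:** For all integers $k\ge1$, $R\ge2$ and $W\ge140$, there is an acyclic instance with $n=2(k+4)R-4$, $w_{\max}=W+1$ and a unique optimum that has the following property. Its unique heaviest feasible solution is confirmed, and is the estimate without ties, whenever $4R+1<q<R(W/10-2)$. This interval has length $\Omega(nw_{\max}/k)$.

*Proof:* Join $s$ to $t$ by $k$ *long* routes with $2R+1$ arcs, each with weight $W$ on its central arc. For $i=1,2$, add a vertex $z_i$, two *short* routes from $s$ to $z_i$, and two from $z_i$ to $t$, each with $R$ arcs. The two arcs entering $z_1$ and the two arcs leaving $z_2$ have weight $W$. For now, all other weights are zero. Reversal is then a symmetry that exchanges $z_1$ and $z_2$.

We claim that all offers at $s$ are $0$ for $q\le R$, and that the later values at $s$ are as follows.

| Iterations | Short return | Long return | Short offer | Long offer |
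|---|---|---|---|---|
| $R<q\le3R+1$ | $W$ | $W$ | $W$ | $W$ |
| $q>3R+1$ | $W$ | $0$ | $0$ | $W$ |

For $q\le R$, the long routes and the routes to $z_2$ return $0$, so all offers are $0$. For $q>R$, we use induction, with offers at nonpositive times equal to $0$. By (3) and symmetry, a short return is $\max\{W-\rho,\rho\}=W$, where $\rho\in\{0,W\}$ is the short offer in iteration $q-2R$. A long return is $W$ minus the long offer in iteration $q-2R-1$. The offers follow from (4).

Let $q>4R+1$. By (6), arcs of long routes have belief $-W$, and all other arcs have belief $W$. Likewise, an in-arc and an out-arc at an inner vertex have $F+H=-W$ on a long route and $F+H=W$ elsewhere. At each terminal, the messages from long routes are smaller than the others by $W$. Each of these comparisons involves two messages and has margin $W$.

Now add the following weights to the first arcs of the routes. The two routes from $s$ to $z_2$ get $1$ and $2$. Each other pair of parallel short routes gets $0$ and $1$. The first $\min\{k,2\}$ long routes get $5$, and the others get $4$. The optimum becomes unique, and the $k$ long routes form the unique heaviest solution. By Lemma 4.2, all comparisons survive while $10(q/R+2)<W$. ∎

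### B. A matching upper bound

**Theorem 5.2:** A feasible solution $x$ that is confirmed in $2n(w_{\max}+1)$ consecutive iterations is optimal.

*Proof:* Suppose that $N_x$ has a negative cycle. List its non-link arcs periodically as $e_i$, $i\in\mathbb Z$, with period $N\le2n$. Let $a_i$ be the vertex of $G$ at which it passes from $e_{i-1}$ to $e_i$. Choose numbers $\varphi_i$ such that $\varphi_{i+1}-\varphi_i$ is the residual weight of $e_i$.

Multiply all messages on an arc $e$ by $1-2x_e$. Write $\nu_{a,e}$ for the resulting message from a vertex $a$ to $e$, and $\mu_{e,a}$ for the one from $e$ to $a$. Put

$$X_i^q=\nu_{a_i,e_i}^q-\varphi_i,\qquad Y_i^q=-\nu_{a_i,e_{i-1}}^q-\varphi_i.$$

Then $X_i^0=Y_i^0$ and $Y_{i+N}^q\ge Y_i^q+1$. By (1), the inputs at $a_i$ are

$$\xi=\mu_{e_{i-1},a_i}^q=X_{i-1}^{q-1}+\varphi_i,\qquad\zeta=-\mu_{e_i,a_i}^q=Y_{i+1}^{q-1}+\varphi_i.$$

*One update.* If $e_{i-1}$ and $e_i$ both enter or both leave $a_i$, then (2)–(4) show that $X_i^q+\varphi_i$ and $Y_i^q+\varphi_i$ are the projections of $\xi$ and $\zeta$ onto a common, possibly unbounded, interval.

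Otherwise, put $\sigma=-\min H^q$ and $\tau=\min F^q$, taken over the remaining out-arcs and in-arcs of $a_i$. If $\sigma\le\tau$, the two outputs are the projections onto $[\sigma,\tau]$. If $\sigma>\tau$, they are $(\tau,\sigma)$ when $x$ uses $a_i$, and $(\sigma,\tau)$ when it does not.

A projection that raises $\xi$ or lowers $\zeta$ moves it to the corresponding end of the interval. So at least one of the following holds at each $(i,q)$:

1. $X_i^q\le X_{i-1}^{q-1}$ and $Y_i^q\ge Y_{i+1}^{q-1}$.
2. $X_i^q\le Y_i^q$.
3. $x$ avoids $a_i$, and $X_i^q-Y_i^q=\sigma-\tau>0$.

*A confirmed iteration.* Suppose that $x$ is confirmed in iteration $q$. Case 3 is then impossible, since two other arcs at $a_i$ would have $F+H<0$. Switching both $e_{i-1}$ and $e_i$ is feasible at $a_i$, and raises the vertex belief by $\xi-\zeta$. Hence

$$X_{i-1}^{q-1}>Y_{i+1}^{q-1}.\tag{16}$$

For $e\in\{e_{i-1},e_i\}$, the least rise among choices that switch $e$ is $\nu_{a_i,e}^q+\mu_{e,a_i}^q$. This is at most $\xi-\zeta$, so case 1 holds.

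*The contradiction.* Let the confirmed iterations begin at $q_0+1$. Call $(i,j)$ *close* in iteration $q$ if $j\le i$, $i-j$ is even, and $X_i^q\le Y_j^q+2w_{\max}$.

Every message changes by at most $w_{\max}$ from one iteration to the next. This holds for $\alpha$ and $\beta$ in the first iteration, and is preserved by (1)–(4). Let $p\le q_0$ be the last iteration in which case 3 occurs, say at $i$. In iteration $p+1$ we have $\sigma\le\tau$ there, so $(i,i)$ is close in iteration $p$. If there is no such iteration, take $p=0$ and any $i$.

For $p<q\le q_0$, let $(i,j)$ be close in iteration $q-1$. If case 2 occurs at $i+1$ or $j-1$, it gives a close pair with equal indices. Otherwise case 1 holds at both, and $(i+1,j-1)$ is close. So some pair $(i,j)$ is close in iteration $q_0$.

Add multiples of $2N$ to $j$ until $i\le j<i+2N$, and then add $2Nw_{\max}$. We obtain $X_i^{q_0}\le Y_{i+2d}^{q_0}$ for some $d$ with $1\le d<N(w_{\max}+1)$. Applying case 1 in the next $d-1$ iterations gives

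$$X_{i+d-1}^{q_0+d-1}\le Y_{i+d+1}^{q_0+d-1},$$

which contradicts (16) in iteration $q_0+d$. ∎

## VI. Conclusions

For fixed $k\ge2$, and with tied arcs left out, stopping BP after a feasible estimate has persisted for $T$ iterations has approximation ratio exactly $2k$ whenever $n\le T=o(n^2w_{\max})$. Reading the beliefs at the vertices gives an exact test, whose necessary and sufficient duration is $\Theta(nw_{\max})$ for fixed $k$.

Theorem 3.1 does not cover $k=1$. We have also not determined how long a suboptimal feasible estimate can persist when no arc belief is tied. For fixed $k$ and a unique optimum, the answer lies between $\Omega(nw_{\max})$ and $O(n^2w_{\max})$.

## References

[1] M. Bayati, A. Braunstein and R. Zecchina. A rigorous analysis of the cavity equations for the minimum spanning tree. arXiv:0901.1684.

[2] M. Bayati, D. Shah and M. Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. IEEE Transactions on Information Theory, 54:1241–1251, 2008.

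[3] D. P. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. Annals of Operations Research, 14:105–123, 1988.

[4] T. Brunsch, K. Cornelissen, B. Manthey and H. Röglin. Smoothed analysis of belief propagation for minimum-cost flow and matching. arXiv:1211.3299.

[5] J. Bang-Jensen, G. Gutin and A. Yeo. When the greedy algorithm fails. Discrete Optimization, 1:121–127, 2004.

[6] G. Dai, L. Guo, G. Gutin, X. Zhang and Z.-B. Zhang. Iterative message passing algorithm for vertex-disjoint shortest paths. IEEE Transactions on Information Theory, 68:3870–3878, 2022.

[7] G. Even and N. Halabi. Analysis of the min-sum algorithm for packing and covering problems via linear programming. IEEE Transactions on Information Theory, 61:5295–5305, 2015.

[8] D. Gamarnik, D. Shah and Y. Wei. Belief propagation for min-cost network flow: convergence and correctness. Operations Research, 60:410–428, 2012.

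[9] G. Gutin, A. Yeo and A. Zverovich. Traveling salesman should not be greedy: domination analysis of greedy-type heuristics for the TSP. Discrete Applied Mathematics, 117:81–86, 2002.

[10] M. Holldack. Max-product for maximum weight matching – revisited. arXiv:1805.06282.

[11] A. Itai, Y. Perl and Y. Shiloach. The complexity of finding maximum disjoint paths with length constraints. Networks, 12:277–286, 1982.

[12] J. Pearl. Probabilistic Reasoning in Intelligent Systems. Morgan Kaufmann, 1988.

[13] N. Ruozzi and S. Tatikonda. s-t paths using the min-sum algorithm. In Proceedings of the 46th Allerton Conference on Communication, Control, and Computing, 2008.

[14] S. Sanghavi, D. Malioutov and A. Willsky. Belief propagation and LP relaxation for weighted matching in general graphs. IEEE Transactions on Information Theory, 57:2203–2212, 2011.

[15] J. W. Suurballe. Disjoint paths in a network. Networks, 4:125–145, 1974.
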